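# Identification of Discrete Hammerstein Systems Without Stability: The Critical Growth Exponent Is 1/3

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The nonlinearity of a discrete-time Hammerstein system is recovered, up to scale and shift, when the linear subsystem is neither stable nor of finite order. The system starts at rest and has an i.i.d. input. The internal signal has finite variance, and the disturbances are independent of the input and have bounded spectra. Nothing is assumed about the nonzero impulse response except $k_j=O(\exp(j^a))$. A kernel estimate built on the logarithm of the output spectrum is shown to be strongly consistent at continuity points for every $a<1/3$. For $a>1/3$, with white Gaussian noise between the subsystems, no estimate is consistent over the class. If the impulse response grows at most polynomially and the nonlinearity and input density have two bounded derivatives, the rate $n^{-2/5}$ is attained up to a power of $\log n$.**

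## I. Introduction

A Hammerstein system is a memoryless nonlinearity $\varphi$ followed by a linear subsystem with impulse response $\{k_j\}$. Greblicki and Pawlak [1] observed that, for a white input, the regression of $Y_{i+1}$ on $U_i$ equals $\varphi$ up to scale and shift. For an asymptotically stable subsystem they proved that the kernel regression estimate is consistent, with rate $n^{-2/5}$ for twice differentiable characteristics.

Later work admitted arbitrary input distributions and gave almost sure convergence and other types of estimates; see Krzyżak [2] and the monograph [3]. Mu *et al.* [4] obtained strong rates and asymptotic normality for recursive algorithms. Linton and Mammen [5] reduced the variance by a whitening transformation and allowed a unit root in the disturbance. Purely linear systems of finite order can be identified under marginal stability [6], [7].

All results known to us rely either on decay of the impulse response or on a finite-dimensional description of it. The obstacle is that the estimate of [1], with bandwidth $h$, averages about $nh$ outputs whose variances grow like $\sum_{j\le n}k_j^2$. Already for a sequence of signs $k_j=\pm1$, the resulting variance bound is of order $1/h$.

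This note shows that neither assumption is needed, and determines how fast an otherwise arbitrary impulse response may grow. Under the conditions of Section II we prove the following.

1. One estimate is strongly consistent for all nonzero impulse responses with $k_j=O(\exp(j^a))$ for some $a<1/3$ (Theorem 1).
2. For polynomially bounded impulse responses and smoothness of order $s$, the rate $n^{-s/(2s+1)}$ holds up to a logarithmic factor (Theorem 2).
3. The exponent $1/3$ cannot be increased by any method, even if the disturbances are white and Gaussian (Theorem 3).

## II. Identification Problem

The system is
$$W_i=\varphi(U_i)+\xi_i,\qquad Y_t=\sum_{i=0}^{t-1}k_{t-i}W_i+\eta_t, \tag{1}$$
and the data are $(U_i,Y_{i+1})$, $0\le i<n$. The inputs are i.i.d. with an unknown density $f$, and $\varphi$ is a Borel function with $E\varphi^2(U)<\infty$. The pair of disturbance sequences is independent of the input, and for some $\sigma$ and all finite sequences $\{c_i\}$,
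$$E\Big|\sum c_i\xi_i\Big|^2\le\sigma^2\sum|c_i|^2,\qquad E\Big|\sum c_i\eta_i\Big|^2\le\sigma^2\sum|c_i|^2. \tag{2}$$
Every zero-mean stationary noise with bounded spectral density satisfies (2).

The impulse response is not identically zero, and for some $M$ and $0\le a<1$,
$$|k_j|\le Mj^M\exp(Mj^a). \tag{3}$$
The case $a=0$ is polynomial growth. An unknown delay is allowed.

Call a point *regular* if $f$ and $\varphi$ are continuous there and $f$ is positive there. As in [1, Section VI], scale and shift are fixed by two reference points. Let $u_0,u_1$ be regular with $\varphi(u_0)\ne\varphi(u_1)$. We estimate
$$\theta(u)=\frac{\varphi(u)-\varphi(u_0)}{\varphi(u_1)-\varphi(u_0)}.$$

*Remark 1:* The stationary systems of [1] are covered. If $\sum|k_j|<\infty$ and the $W_i$ are i.i.d. with zero mean, then $\sum_{i<0}k_{t-i}W_i$ satisfies (2) and can be included in $\eta_t$. For odd $\varphi$ and $u_0=-u_1$, the function $\theta-1/2$ is a multiple of $\varphi$.

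Put $k(z)=\sum_{j\ge0}k_{j+1}z^j$. For $q=1,2,\dots$ let
$$T=2^q,\qquad R_q=\{z:\ 1/T<1-|z|\le2/T\}.$$
Maximizing $Mj^a-j/(2T)$ over $j$, we obtain from (3)
$$\log^+|k(z)|\le C(T^\beta+q)\ \text{ on }R_q,\qquad\beta=\frac a{1-a}. \tag{4}$$
Thus $a<1/3$ means $\beta<1/2$. The letters $c,C$ denote positive constants that may change from line to line.

## III. Nonlinear Subsystem Identification

We first give the motivation. Inside the unit disc, the transform of the output is the product of $k(z)$ and the transform of $W$, plus noise. Taking the logarithm of the modulus turns the unknown gain into an additive term that does not depend on the input. Correlating with a centered quadratic form in the inputs then removes that term on average.

Exponential weighting followed by a logarithm is the classical device of homomorphic filtering [8]. The use of a quadratic correlation is in the spirit of Li's principal Hessian directions [9].

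Let $\langle\cdot\rangle$ denote the average over $R_q$ with respect to area. Define
$$e_i=e_i(z)=(1-|z|^2)^{1/2}z^i,\qquad g(y)=\int_0^{|y|^2}\frac{1-e^{-s}}s\,ds.$$
The function $g$ is a smoothed $\log|y|^2$. It satisfies
$$0\le g(y)\le1+2\log^+|y|,\qquad \partial\bar\partial g=e^{-|y|^2},\qquad|\nabla^jg(y)|\le C(1+|y|)^{-j},\ j=1,2.$$
For real functions $w,w'$ put
$$Q(w,w')=\Big\langle g\Big(\sum_ie_iY_{i+1}\Big)\sum_{i\ne j}e_i\bar e_j\,w(U_i)w'(U_j)\Big\rangle, \tag{5}$$
with indices from $0$ to $n-1$. By the symmetry $z\mapsto\bar z$, this number is real.

Let $K$ be a bounded Borel kernel supported in $[-1,1]$ with $\int K=1$. Set
$$\hat\kappa_{x,h}(y)=\frac{K((x-y)/h)}{n^{-1}\sum_iK((x-U_i)/h)},$$
$$\hat\psi_{n,q,h}(x)=Q\big(\hat\kappa_{x,h}-\hat\kappa_{u_0,h},\ \hat\kappa_{u_1,1/q}-\hat\kappa_{u_0,1/q}\big). \tag{6}$$
A ratio with zero denominator is taken to be zero. Since $Q$ is linear in its first argument, (6) is the difference of two kernel regression estimates computed from transformed outputs. The estimate of $\theta(u)$ is $\hat\psi(u)/\hat\psi(u_1)$.

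## IV. Consistency of the Estimate

An unstable transfer function may be very small on most of a given ring, so the ring is selected from the data. Write $\hat\psi_q=\hat\psi_{4^q,q,1/q}$, which uses the first $4^q$ observations. Let $\hat q$ be the largest $q$ such that
$$4^q\le n\quad\text{and}\quad|\hat\psi_q(u_1)|\ge q^{-6},$$
with $\hat q=1$ if there is none. Put $\hat\theta_n(u)=\hat\psi_{\hat q}(u)/\hat\psi_{\hat q}(u_1)$.

**Theorem 1:** Let the assumptions of Section II hold with $a<1/3$. Then, at every regular point $u$,
$$\hat\theta_n(u)\to\theta(u)\quad\text{almost surely as }n\to\infty.$$

*Remark 2:* The estimate does not use $a$, $M$, $\sigma$, $f$, or the delay.

We need two lemmas, both proved in the Appendix. Let $\kappa_{x,h}$ be $\hat\kappa_{x,h}$ with the denominator replaced by its expectation, and let
$$d_h(x)=E\{(\kappa_{x,h}-\kappa_{u_0,h})(U)\varphi(U)\}.$$
At regular points, $d_h(x)\to\varphi(x)-\varphi(u_0)$ as $h\to0$. Let $b_q(\delta)$ be the fraction of the area of $R_q$ on which $|k|>\delta$.

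**Lemma 1:** Let $a<1/3$, let $u$ be regular, and let
$$n\ge(Tq^2)^{1/(1-a)},\qquad T^{-1/2}\le h\le1/q.$$
There are random variables $A_q\ge0$ and an absolute constant $c_0$ such that, as $q\to\infty$, the following hold uniformly in $n$ and $h$.

(a) With probability $1-O(q^{-2})$, for $x=u$ and $x=u_1$,
$$\hat\psi_{n,q,h}(x)=A_q\,d_h(x)\,d_{1/q}(u_1)+r(x),\qquad|r(x)|\le q^{c_0}T^\beta(Th)^{-1/2}.$$

(b) For each fixed $\delta>0$, $P(A_q\ge q^{-5})\to1$ along those $q$ for which $b_q(\delta)\ge q^{-4}$.

**Lemma 2:** If $a<1/3$, there is $\delta>0$ such that $b_q(\delta)\ge q^{-4}$ for infinitely many $q$. If $a=0$, there is $\delta>0$ for which this holds for all large $q$.

*Proof of Theorem 1:* Apply Lemma 1 with $4^q$ observations and $h=1/q$. Since $\beta<1/2$, the Borel–Cantelli lemma shows that both remainders are almost surely $o(q^{-6})$.

By Lemmas 2 and 1(b), $A_q\ge q^{-5}$ infinitely often with probability one. As $d_{1/q}(u_1)$ has a nonzero limit, infinitely many $q$ pass the threshold. Hence $\hat q\to\infty$ almost surely. Finally,
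$$\frac{\hat\psi(u)}{\hat\psi(u_1)}-\frac{d_h(u)}{d_h(u_1)}=\frac{r(u)-r(u_1)d_h(u)/d_h(u_1)}{\hat\psi(u_1)}. \tag{7}$$
At $q=\hat q$ the right side tends to zero, while $d_h(u)/d_h(u_1)\to\theta(u)$. ■

## V. The Rate of Convergence

Under polynomial growth every ring near the boundary is informative, and no selection is needed.

**Theorem 2:** Let the assumptions of Section II hold with $a=0$, and let $u$ be regular. Let $\varphi$ and $f$ have bounded derivatives up to order $s\ge1$ near $u,u_0,u_1$, and let $\int v^jK(v)\,dv=0$ for $1\le j<s$. Take $h=n^{-1/(2s+1)}$ and the largest $q$ with $2^qq^2\le n$. Then, for an absolute constant $c_1$,
$$\frac{\hat\psi_{n,q,h}(u)}{\hat\psi_{n,q,h}(u_1)}-\theta(u)=O\big(n^{-s/(2s+1)}\log^{c_1}n\big)\quad\text{in probability}.$$

*Remark 3:* For $s=2$ the exponent is that of [1, Theorem 2]. It is the minimax exponent already for a memoryless system [10]. Polynomial growth of any degree therefore costs at most a logarithmic factor.

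*Proof of Theorem 2:* Taylor expansion of $\varphi f$ and $f$ gives $d_h(x)=\varphi(x)-\varphi(u_0)+O(h^s)$ for $x=u,u_1$. By Lemmas 1 and 2, with probability tending to one,
$$|\hat\psi(u_1)|\ge cq^{-5},\qquad|r(x)|\le q^{c_0}(Th)^{-1/2}.$$
Since $T\ge cn/\log^2n$, the assertion follows from (7). ■

## VI. The Limit of Identifiability

**Theorem 3:** Let $a>1/3$, let $f$ be any input density, and let $u,u_0,u_1$ be distinct. Let the $\xi_i$ be i.i.d. $N(0,\sigma^2)$ with $\sigma>0$. Let $\{\eta_t\}$ have any fixed law, possibly $\eta_t=0$, and be independent of the input and of $\{\xi_i\}$. Then no sequence of estimates converges in probability to $\theta(u)$ for all systems (1) in which

- $k_1\ne0$ and $k_j=O(\exp(j^a))$;
- $\varphi$ is infinitely differentiable, $E\varphi(U)=0$, $|\varphi|\le\sigma/6$, and $\varphi(u_0)\ne\varphi(u_1)$.

We shall draw $k(z)$ at random so that its zeros hide the zeros of the transform of $W$. The comparison of laws uses the standard second moment method for mixtures.

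By scaling, assume $\sigma=1$. Choose $\epsilon>0$ so that $\alpha=1/2+5\epsilon$ satisfies $\alpha<1$ and $\alpha/(1+\alpha)<a$. In this section and in the proof of Lemma 3, constants depend only on $\epsilon$.

Cut the open upper half of $R_q$ into $2^q$ equal sectors, and its part on the real axis into its positive and negative intervals. These sets are the *cells* of level $q$. Let $\mu$ be $4^q$ times area on the sectors and $2^q$ times length on the intervals. Every cell then has measure of order one.

Divide each sector into at most $C2^{4\epsilon q}$ *pieces* of diameter at most $r_q=\delta_02^{-(1+2\epsilon)q}$. The small constant $\delta_0$ is fixed in the Appendix. On each piece choose a point $z_0$ and use the coordinate $x=(z-z_0)/r_q$. Let $d=\lceil1/\epsilon\rceil$. Let the functions $p_b$ be the real and imaginary parts of $x^j\bar x^l$, $0\le j,l\le d$, on the individual pieces, extended by zero.

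Let $\vartheta_b$ be i.i.d., with an absolutely continuous density of finite Fisher information supported in $|\vartheta|\le1/(4(d+1)^2)$. Given these, let $\Pi$ be a Poisson process whose $\mu$-intensity at level $q$ is
$$\Lambda=2^{\alpha q}\Big(1+\sum_b\vartheta_bp_b\Big).$$
Thus $2^{\alpha q}/2\le\Lambda\le2\cdot2^{\alpha q}$. The restrictions of $\Pi$ to different cells are independent, and $\Pi$ is taken independent of the input and the disturbances.

For a given $n$ put
$$F(z)=\sum_{i<n}\varphi(U_i)z^i+\sum_{i\ge0}\xi_iz^i.$$
Let $Z$ be the set of zeros of $F$ in the unit disc with $\operatorname{Im}z\ge0$. They are almost surely simple and nonzero. Write $\mathbf U=(U_0,\dots,U_{n-1})$.

**Lemma 3:** Let $E\varphi(U)=0$ and $|\varphi|\le1/6$. Uniformly in $n$ and $\varphi$:

(a) the $m$-point correlation function of $Z$ with respect to $\mu$ is at most $C^m$;

(b) the law of $(\mathbf U,\Pi\cup Z)$ has a density with respect to the law of $(\mathbf U,\Pi)$, and this density has second moment at most $C$.

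*Proof of Theorem 3:* For a configuration $S$ consider Tsuji's canonical product [11],
$$\mathcal P_S(z)=\prod_\zeta(1-t_\zeta)e^{t_\zeta},\qquad t_\zeta=\frac{1-|\zeta|^2}{1-\bar\zeta z},$$
taken over $S$ and the conjugates of its nonreal points. It converges when $\sum(1-|\zeta|)^2<\infty$, has real coefficients, and vanishes exactly at these points. We use the elementary bounds
$$\log|(1-t)e^t|\le\frac{|t|^2}2,\qquad\sum_{\text{cells of level }q}\ \sup_{\zeta\in\text{cell}}|t_\zeta|^2\le C\min\Big(1,\frac{2^{-q}}{1-|z|}\Big). \tag{8}$$

Let $G(z)=\sum_{j\ge0}(j+1)^\epsilon G_jz^j$ with independent standard normal $G_j$. With an independent fair sign, define
$$k(z)=\pm e^{G(z)}\mathcal P_\Pi(z).$$
By Poisson tail bounds, almost surely all cells of level $q$ contain $O(2^{\alpha q})$ points of $\Pi$. On $R_q$ the variance of $G$ is $O(2^{(1+2\epsilon)q})$, so Gaussian tail bounds on a fine grid give $\sup_{R_q}|G|=O(2^{\alpha q})$ almost surely. By (8), $\log^+|k(z)|=O((1-|z|)^{-\alpha})$.

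Cauchy's estimate at $1-|z|=j^{-1/(1+\alpha)}$ now gives $\log^+|k_j|=O(j^{\alpha/(1+\alpha)})$. Also $k_1=k(0)\ne0$. Hence $k$ is almost surely in the class of the theorem.

Next write $F=\pm e^{\ell}\mathcal P_Z$, where $\ell(z)=\sum\ell_jz^j$ has real coefficients. We show that $\ell$ is small. Given the input, $\operatorname{Re}F(z)$ is normal with variance at least one, and $E|F(z)|^2\le C2^q$ on $R_q$. Therefore $E\log^2|F(z)|\le Cq^2$ there.

Since $|t_\zeta|\le2$, we have
$$\big|\log|(1-t_\zeta)e^{t_\zeta}|\big|\le C|t_\zeta|^2\big(1+\big|\log|1-t_\zeta|\big|\big),\qquad|1-t_\zeta|=\frac{|\zeta||z-\zeta|}{|1-\bar\zeta z|}.$$
The $\mu$-integral of $\log^2|1-t_\zeta|$ over a cell is bounded uniformly in the cell and in $z$. Thus (8) and Lemma 3(a) with $m=1,2$ give $E\log^2|\mathcal P_Z(z)|\le Cq^2$ on $R_q$. By Parseval's identity for $\operatorname{Re}\ell$, we get $E\sum_{j\le2^q}\ell_j^2\le Cq^2$, and so
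$$E\|\ell\|^2\le C,\qquad\text{where }\|\ell\|^2=\sum_j\ell_j^2(j+1)^{-2\epsilon}. \tag{9}$$

Apart from $\eta$, the outputs $Y_1,\dots,Y_n$ are the first $n$ coefficients of
$$kF=\pm e^{G+\ell}\mathcal P_{\Pi\cup Z}.$$
Let $P_\varphi$ be the law of the data under the random $k$. Let $P_*$ be the law obtained when $kF$ is replaced by $k$. It does not depend on $\varphi$.

For fixed $\ell$, the density of $G+\ell$ with respect to $G$ has second moment $e^{\|\ell\|^2}$. By (9), $\|\ell\|$ is bounded by a constant with probability at least $1/2$. Apply the Cauchy–Schwarz inequality once to remove $\ell$, and once more, with Lemma 3(b), to remove $Z$. For every event $\mathcal E$ determined by the data this gives
$$P_\varphi(\mathcal E)\le\tfrac12+C\,P_*(\mathcal E)^{1/4}. \tag{10}$$

Suppose that estimates $\tilde\theta_n$ are consistent over the class. Centering and rescaling a function do not change $\theta$, so for any $m$ there are admissible characteristics $\varphi_1,\dots,\varphi_m$ with $\theta(u)=1,\dots,m$. By dominated convergence over the random $k$,
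$$P_{\varphi_j}(|\tilde\theta_n-j|<1/2)\to1.$$
By (10), for large $n$ each of these $m$ disjoint events has $P_*$-probability at least $(4C)^{-4}$. This is impossible if $m>(4C)^4$. ■

## VII. Final Remarks

For the disturbances admitted in Section II, Theorems 1 and 3 show that the critical exponent in $k_j=O(\exp(j^a))$ is $1/3$. The boundary case $a=1/3$ is not decided here.

Theorem 3 uses the noise between the subsystems, and we make no claim about the critical growth when that noise is absent. We also do not know whether the logarithm in Theorem 2 is necessary. For a subsystem known to be stable, the estimate of [1] avoids it.

## Appendix

### Proof of Lemma 1

We write $X\lesssim X'$ if $X\le Cq^cX'$ with an absolute exponent $c$. Put $\mathcal R=T^\beta(Th)^{-1/2}$. On $R_q$ we have $|e_i|\le2T^{-1/2}e^{-i/T}$. The $e_i$ are orthogonal on the ring, so for any function $\Phi$,
$$\sum_i|\langle e_i\Phi\rangle|^2\le CT^{-1}\langle|\Phi|^2\rangle, \tag{11}$$
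and likewise for $\bar e_i$.

*Step 1: Conditioning.* Let $I$ be a union of small intervals around $u,u_0,u_1$ on which $\varphi$ and $f$ are bounded. Put
$$p=P(U\in I),\qquad\chi_i=1_I(U_i),\qquad v_i=\chi_i\big(\varphi(U_i)-E\{\varphi(U)\mid U\in I\}\big).$$
Let $E'$ denote expectation given the disturbances, all $\chi_i$, and the inputs that fall outside $I$. Under $E'$ the $v_i$ are independent, bounded and centered. Those with $\chi_i=1$ have a common nondegenerate law, because $\varphi(u_0)\ne\varphi(u_1)$.

Off the zeros of $k$ define
$$V=\sum e_iv_i,\qquad\nu=\sum e_i(W_i-v_i)+k(z)^{-1}\sum e_i\eta_{i+1}.$$
The variable $\nu$ is fixed under $E'$. The difference between $\sum e_iY_{i+1}$ and $k(z)(V+\nu)$ consists of terms of degree at least $n$. Its expected supremum on $R_q$ is at most
$$C\sum_{t\ge n}t^{M+1}\exp(Mt^a-t/T).$$
By the condition on $n$, this is smaller than any power of $1/T$. Since $g$ is Lipschitz, we may use $k(V+\nu)$ as its argument in (5).

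With probability $1-O(1/T)$, both sums in the definition of $\nu$ are at most $T^2$ throughout $R_q$, and
$$\Big|\sum(\chi_j-p)|e_j|^2e^{\mathrm ij\omega}\Big|\le qT^{-1/2}\quad\text{for all }z\in R_q\text{ and all real }\omega. \tag{12}$$
The first claim is Markov's inequality. The second is Hoeffding's inequality on a grid of size polynomial in $T$. We work on this event, which is determined by the conditioning variables. On it, $g(k(V+\nu))\lesssim T^\beta$ by (4).

Until Step 6, let $w,w'$ be nonrandom functions supported in $I$, with
$$Ew(U)=Ew'(U)=0,\qquad E|w(U)|+E|w'(U)|\le C,\qquad|w|\le C/h,\qquad|w'|\le Cq.$$
Then $w_i=w(U_i)$ and $w_i'=w'(U_i)$ are centered under $E'$. Put
$$X=\sum e_iw_i,\qquad X'=\sum e_iw_i',\qquad\Omega=X\bar X'-\sum|e_i|^2w_iw_i'.$$
Bernstein's inequality on a grid gives, throughout $R_q$,
$$|X'|\lesssim1,\qquad|X|+|\Omega|\lesssim h^{-1/2}, \tag{13}$$
except with conditional probability smaller than any power of $1/T$. All integrands below are bounded by powers of $T$, so (13) may be used inside expectations.

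Finally, delete from $\langle\cdot\rangle$ the points whose argument is within $T^{-1/2}$ of $\pi\mathbb Z$. By (13), the resulting change in $Q$ is $\lesssim\mathcal R$.

*Step 2: The law of $V$.* Summing a geometric series gives
$$\Big|\sum|e_j|^2e^{\mathrm ij\omega}\Big|\le\frac C{T\operatorname{dist}(\omega,2\pi\mathbb Z)}.$$
Together with (12), this shows that at the retained points
$$\Big|\sum\chi_i|e_i|^2-p\Big|+\Big|\sum\chi_ie_i^2\Big|\lesssim T^{-1/2}. \tag{14}$$
Hence the conditional covariance of $V\in\mathbb R^2$ tends uniformly to $s_0^2$ times the identity, for some $s_0>0$. The same holds for $(V(z),V(z'))\in\mathbb R^4$ if $|z|=|z'|$ and both $\arg z\pm\arg z'$ are at distance at least $q/T$ from $2\pi\mathbb Z$.

For $\chi_i=1$ and small $s$ we have $|E'e^{\mathrm isv_i}|\le e^{-cs^2}$. So the characteristic function $\phi$ of either vector satisfies $|\phi(t)|\le e^{-c|t|^2}$ for $|t|\le c\sqrt T$. With $\varepsilon=qT^{-1/2}$,
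$$\int(1+|t|)\,|\phi(t)|\,e^{-\varepsilon^2|t|^2/4}\,dt\le C, \tag{15}$$
and the part of the integral over $|t|>c\sqrt T$ tends to zero. These facts persist if two summands of $V$ are deleted.

By (15), adding Gaussian noise of scale $\varepsilon$ produces a bounded density. Every cube of side $\varepsilon$ therefore has probability at most $C\varepsilon^2$ in $\mathbb R^2$, and at most $C\varepsilon^4$ in $\mathbb R^4$.

Let $D=(|V+\nu|+\varepsilon)^{-1}$. Summing over cubes and using $|V|\le C\sqrt T$, we get $E'D^2(z)\lesssim1$, and $E'\{D^2(z)D^2(z')\}\lesssim1$ for the pairs above. For given $z$, the remaining $z'$ occupy a fraction $O(q/T)$ of the circle, and $D^2\le T$. Jensen's inequality over the radii now yields
$$E'\langle D^2\rangle^2\lesssim1. \tag{16}$$

*Step 3: Smoothing.* Let $\lambda=\min(|k|^2,\varepsilon^{-2})$ and
$$\gamma(x)=\log(|k|^2/\lambda)+g\big(\sqrt\lambda\,(x+\nu)\big).$$
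Then
$$0\le\gamma(V)-g(k(V+\nu))=\int_\lambda^{|k|^2}e^{-s|V+\nu|^2}\frac{ds}s\lesssim T^\beta\varepsilon^2D^2.$$
By (13) and (16), $Q$ may be replaced by $Q_0=\langle\gamma(V)\Omega\rangle$ with a mean absolute error $\lesssim\mathcal R$. Moreover, $\gamma(x)\lesssim T^\beta$ for $|x|\le C\sqrt T$, and
$$|\nabla^j\gamma(x)|\le C(|x+\nu|+\varepsilon)^{-j},\qquad j=1,2. \tag{17}$$

*Step 4: The mean.* We have $\partial\bar\partial\gamma=\lambda e^{-\lambda|x+\nu|^2}$. Each second derivative of $\gamma$ is square integrable, so its Fourier transform is bounded by $Ce^{-|t|^2/(4\lambda)}\le Ce^{-\varepsilon^2|t|^2/4}$. Define
$$\Gamma(x)=E'\gamma(V+x),\qquad\Gamma_{ij}(x)=E'\gamma(V-e_iv_i-e_jv_j+x).$$
By (15), their second and third derivatives are bounded by a constant. Their Hessians at points of size $O(T^{-1/2})$ thus differ by $O(T^{-1/2})$.

Since $w_i$ and $w_j'$ are centered, $\Gamma_{ij}(e_iv_i+e_jv_j)$ may be replaced by its mixed second difference when multiplied by $w_iw_j'$ and averaged. For $i\ne j$ this gives
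$$E'\{w_iw_j'\gamma(V)\}=\frac{\chi_i\chi_j}{p^2}E\{w\varphi\}E\{w'\varphi\}\,\nabla^2\Gamma(0)[e_i,e_j]+O(T^{-1/2}|e_i||e_j|).$$
Here
$$\nabla^2\Gamma[e_i,e_j]=\partial^2\Gamma\,e_ie_j+\bar\partial^2\Gamma\,\bar e_i\bar e_j+\partial\bar\partial\Gamma\,(e_i\bar e_j+\bar e_ie_j).$$
Multiply by $e_i\bar e_j$ and sum. Adding the diagonal costs $O(1/T)$, and by (14) only the term with $\bar e_ie_j$ survives. We obtain
$$\big|E'Q_0-A_qE\{w\varphi\}E\{w'\varphi\}\big|\lesssim T^{-1/2},\qquad A_q=\big\langle E'\lambda e^{-\lambda|V+\nu|^2}\big\rangle\le C.$$
The variable $A_q$ does not depend on $w$ or $w'$.

*Step 5: The variance.* A superscript $(i)$ means that $v_i,w_i,w_i'$ are set to zero, and we abbreviate $\gamma=\gamma(V)$. By the Efron–Stein inequality [12], the conditional variance of $Q_0$ is at most $\sum_iE'|Q_0-Q_0^{(i)}|^2$. We have
$$Q_0-Q_0^{(i)}=\langle(\gamma-\gamma^{(i)})\Omega\rangle+w_i\big\langle e_i\gamma^{(i)}\overline{X'^{(i)}}\big\rangle+w_i'\big\langle\bar e_i\gamma^{(i)}X^{(i)}\big\rangle. \tag{18}$$

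For large $q$, $|e_iv_i|\le\varepsilon/2$. So (17) gives
$$\gamma-\gamma^{(i)}=v_i\nabla\gamma(V)[e_i]+O(|e_i|^2D^2)=O(|e_i|D).$$
By (11), the squares of the first terms in (18) sum to at most
$$CT^{-1}\big(\langle D^2|\Omega|^2\rangle+\langle D^2|\Omega|\rangle^2\big).$$
By (13) and (16), this has mean $\lesssim1/(Th)$.

In the second term of (18), the average is independent of $w_i$, and $E'w_i^2\le C/h$. Also
$$E'\langle|\gamma X'|^2\rangle\lesssim T^{2\beta},\qquad E'\big\langle|\gamma X'-\gamma^{(i)}X'^{(i)}|^2\big\rangle\lesssim T^{2\beta-1}.$$
Apply (11) to $\gamma\bar X'$ and the Cauchy–Schwarz inequality to the differences. The total contribution is $\lesssim\mathcal R^2$. For the third term, $E'w_i'^2\lesssim1$, and the last two bounds hold for $X$ with an extra factor $1/h$. The contribution is the same.

By Chebyshev's and Markov's inequalities, with probability $1-O(q^{-2})$,
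$$\big|Q(w,w')-A_qE\{w\varphi\}E\{w'\varphi\}\big|\lesssim\mathcal R. \tag{19}$$

*Step 6: The denominators.* Formula (19) proves (a) with $\kappa$ in place of $\hat\kappa$. With probability $1-O(q^{-2})$ we have $\hat\kappa=(1+\varrho)\kappa$, where $|\varrho|\lesssim(Th)^{-1/2}$ for bandwidth $h$ and $|\varrho|\lesssim T^{-1/2}$ for bandwidth $1/q$.

For arbitrary functions, Parseval's identity gives
$$|Q(w,w')|\lesssim T^\beta\|w\|_*\|w'\|_*,\qquad\|w\|_*^2=\sum_i\sup_{R_q}|e_i|^2\,w^2(U_i).$$
By Markov's inequality, $\|\kappa_{x,h}\|_*\lesssim h^{-1/2}$ with probability $1-O(q^{-2})$. So replacing $\hat\kappa$ by $\kappa$ in the second argument of (6) costs $\lesssim\mathcal R$.

In the first argument, write $\kappa_{x,h}=(\kappa_{x,h}-1_I/p)+1_I/p$. Apply (19) to the first part and the last display to the second. This gives $|Q(\kappa_{x,h},w')|\lesssim T^\beta$, so this replacement also costs $\lesssim\mathcal R$. Part (a) follows.

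*Step 7: The size of $A_q$.* By Fourier inversion, the central limit theorem, and the bounds on $\phi$ in Step 2,
$$E'\lambda e^{-\lambda|V+\nu|^2}=\frac1{4\pi}\int e^{-|t|^2/(4\lambda)+\mathrm it\cdot\nu}\phi(t)\,dt=\frac{\exp\{-|\nu|^2/(\lambda^{-1}+2s_0^2)\}}{\lambda^{-1}+2s_0^2}+o(1),$$
uniformly in $z$, $\lambda$ and $\nu$. Where $|k|>\delta$ and $|\nu|\le B$, this is eventually at least some $c(B,\delta)>0$.

At retained points, $|\sum e_i|\le C$. Hence (2) gives $E|\nu|^2\le C(\delta)$ wherever $|k|>\delta$. The deleted points form a fraction $O(T^{-1/2})$ of the ring. If $b_q(\delta)\ge q^{-4}$, Markov's inequality therefore gives
$$P\{A_q\ge c(B,\delta)q^{-4}/4\}\ge1-2C(\delta)/B^2-o(1).$$
Since $B$ is arbitrary, (b) follows. ■

### Proof of Lemma 2

First let $a=0$. Let $k_j$ be the first nonzero coefficient and $\delta=|k_j|/3$. Jensen's formula gives $\langle\log(|k|/\delta)\rangle\ge1$ for large $q$, the average being over the whole ring. By (4), $b_q(\delta)\ge c/q$.

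In the general case we use a doubling argument of the type due to Domar [13]. Suppose the assertion fails, so that $\sum q^2b_q(\delta)<\infty$ for every $\delta>0$. The function $v=\log^+(|k|/\delta)$ is subharmonic and is $O(2^q)$ on $R_q$.

Let $z_0\in R_q$ satisfy $v(z_0)\ge1$, and consider the disc of radius $2^{-q}/(4q)$ about $z_0$. If $\{v>0\}$ fills less than half of it, the sub-mean value inequality gives a point of the disc at which $v\ge2v(z_0)$. Repeat the argument at that point. For large $q$ it cannot succeed $2q$ times, because $v$ would reach $4^q$ within distance $2^{-q-1}$ of $z_0$. Hence $\{|k|>\delta\}$ has area at least $c4^{-q}q^{-2}$ within that distance of $z_0$.

Cut $R_q$ into $2^q$ equal sectors. By the last statement, the fraction of sectors containing a point with $v\ge1$ is at most $Cq^2(b_{q-1}+b_q+b_{q+1})$, which is summable. By the Borel–Cantelli lemma, at almost every boundary point each Stolz angle meets only finitely many such sectors.

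As $\delta$ is arbitrary, $k$ has nontangential limit zero almost everywhere. The Lusin–Privalov theorem [11] states that a function analytic in the disc with nontangential limit zero on a set of positive measure vanishes identically. This contradicts $k\not\equiv0$. ■

### Proof of Lemma 3

*Step 1: Correlation functions.* Identify sequences with power series, and put $v=(\varphi(U_0),\dots,\varphi(U_{n-1}),0,\dots)$, so that $F=v+\xi$. Take distinct points, real or in the upper half-disc. Let $\zeta_1,\dots,\zeta_N$ list them together with the conjugates of the nonreal ones. Define
$$\Delta=\prod_{i<j}(\zeta_i-\zeta_j),\qquad\Theta=\prod_{i,j}(1-\zeta_i\zeta_j),\qquad B(z)=\prod_i\frac{z-\zeta_i}{1-\zeta_iz}=\sum_jB_jz^j.$$
Let $L=(B_{i-j})$ and $H=(B_{i+j+1})$, $i,j\ge0$, be the Toeplitz and Hankel matrices of $B$.

By the Kac–Rice formula [14], the correlation function $\rho$ of $Z$ given $\mathbf U$, with respect to length and area, is the product of two factors. One is the density at zero of the $N$ real coordinates of $(F(\zeta_i))_i$. The other is the conditional mean of $\prod|F'(\zeta_i)|$ given that all $F(\zeta_i)$ vanish.

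Here $B$ is a Blaschke product with real coefficients. So $L$ is an isometry onto the sequences vanishing at the $\zeta_i$, and $LL^{\mathsf T}+HH^{\mathsf T}=I$. Conditioned on vanishing at these points, $F$ has the law of $B\cdot(\xi+y)$, where $y=L^{\mathsf T}v$ is finitely supported. By Cauchy's determinant formula,
$$\det\big[(1-\zeta_i\bar\zeta_j)^{-1}\big]=|\Delta|^2/\Theta=\prod_i|B'(\zeta_i)|.$$
Removing the shift $y$ by a Gaussian change of measure, we obtain
$$\rho=c\,|\Delta|\,\Theta^{-1/2}\,e^{-(Hv)^{\mathsf T}(Hv)/2}\,E_\xi\big\{J(\xi)\,e^{y^{\mathsf T}\xi-y^{\mathsf T}y/2}\big\}, \tag{20}$$
where
$$J(\xi)=\prod_{\zeta_i\text{ real}}|\xi(\zeta_i)|\prod_{\zeta_i\text{ nonreal}}\xi(\zeta_i).$$
The constant $c\le1$ depends only on the numbers of real and nonreal points.

*Step 2: Analytic continuation.* Select any of the nonreal points, at most one per sector. If a selected point lies in the piece with base point $z_0$, replace it and its conjugate by
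$$z_0+r_qx,\qquad\bar z_0+r_qx',\qquad|x|,|x'|\le2^{\epsilon q}.$$
Actual configurations correspond to $x'=\bar x$. On them, $|\Delta|$ equals $\Delta$ times a unimodular factor that does not depend on the positions of the nonreal points. Taking principal roots of the factors of $\Theta$, we see that (20) extends holomorphically to all the variables $x,x'$. We claim that the extension satisfies
$$E_{\mathbf U}|\rho|^2\le C^N\prod_i(1-|\zeta_i|)^{-2}. \tag{21}$$

Let $\zeta^0$ be the configuration with all $x=x'=0$. There are at most two displaced points per sector, so for $|z|\le1$,
$$\sum_i\frac{|\zeta_i-\zeta_i^0|}{|1-\zeta_i^0z|}\le C\delta_0\sum_qq2^{-\epsilon q}\le\frac1{10},$$
where the last inequality fixes $\delta_0$. In particular, $1-|\zeta_i|$ and $1-|\zeta_i^0|$ are comparable. Since $\zeta^0$ is closed under conjugation, it also follows that
$$\prod_i|1-\zeta_i\bar z|\le2\prod_i|1-\zeta_iz|,\qquad|z|\le1.$$
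Hence $|B|\le2$ on the unit circle, and $\Theta^*=\prod_{i,j}(1-\zeta_i\bar\zeta_j)$ satisfies $\Theta^*\le2^N|\Theta|$. So $\|L\|,\|H\|\le2$. The matrix $H$ has rank at most $N$, since $B$ is rational of degree at most $N$.

The function $J$ depends on $\xi$ only through $P\xi$, where $P$ is a real orthogonal projection of rank at most $2N$. Condition on $P\xi$ and use the Cauchy–Schwarz inequality. The squared modulus of the expectation in (20) is then at most $E|J|^2\exp(|Py|^2)$.

Let $\pi(\xi)=\prod_i\xi(\zeta_i)$ and $\mathsf C_{ij}=(1-\zeta_i\bar\zeta_j)^{-1}$. By Wick's formula, the mean of $|\pi|^2$ under the standard complex Gaussian law is the permanent $\operatorname{per}\mathsf C$. The reproducing kernel bound for that law gives $|\pi(\xi)|^2\le e^{|P\xi|^2}\operatorname{per}\mathsf C$. Applying it to $\xi/2$ and using homogeneity, we get
$$E|J|^2\le4^NEe^{|P\xi|^2/4}\operatorname{per}\mathsf C\le8^N\operatorname{per}\mathsf C.$$

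Following Peres and Virág [15], we use Borchardt's identity $\det\mathsf C\cdot\operatorname{per}\mathsf C=\det[\mathsf C_{ij}^2]$. By Hadamard's inequality its right side is at most $\prod(1-|\zeta_i|)^{-2}$. Since $\det\mathsf C=|\Delta|^2/\Theta^*$,
$$|\rho|^2\le16^N\prod_i(1-|\zeta_i|)^{-2}\exp\big(|Hv|^2+|PL^{\mathsf T}v|^2\big).$$

The exponent is $v^{\mathsf T}Sv$ for a real positive semidefinite $S$ with $\|S\|\le8$ and $\operatorname{tr}S\le12N$. The entries of $v$ are independent, centered and bounded by $1/6$. Linearizing the quadratic form with an auxiliary Gaussian vector and applying Hoeffding's lemma gives
$$Ee^{v^{\mathsf T}Sv}\le\det(I-S/18)^{-1/2}\le e^N.$$
This proves (21).

From now on $\rho$ is taken with respect to $\mu$, so that $E_{\mathbf U}|\rho|^2\le C^N$. With no points selected, this yields (a).

*Step 3: Adding points to one cell.* Let $P_c$ be the law of $\Pi$ in a cell $c$ of level $q$. For a measure on configurations, let $\mathcal D_\zeta$ give its image under adding the point $\zeta$, minus the measure itself. Let $\mathcal T_{c,m}\Phi$ be the density with respect to $P_c$ of
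$$\frac1{m!}\int_{c^m}\Phi(\zeta_1,\dots,\zeta_m)\,\mathcal D_{\zeta_1}\cdots\mathcal D_{\zeta_m}P_c\ d\mu^m.$$

For a Poisson law with fixed intensity $\Lambda$, the density of the integral is the $m$-fold Wiener–Itô integral of $\Phi/\Lambda^{\otimes m}$. It has mean zero and second moment at most $m!\int|\Phi|^2/\Lambda^{\otimes m}\,d\mu^m$ [16, Chs. 12 and 18]. Mixing over $\Lambda$ replaces this density by its conditional expectation given the configuration. So for $m\ge1$ the operator $\mathcal T_{c,m}$ maps $L^2(\mu^m)$ to centered variables, and
$$\|\mathcal T_{c,m}\|\le(2\cdot2^{-\alpha q})^{m/2}(m!)^{-1/2}. \tag{22}$$

The random intensity gives a better bound on the functions $p_b$. For the Poisson law, $\int p_b(\zeta)\mathcal D_\zeta\,d\mu$ acts as $2^{-\alpha q}\partial/\partial\vartheta_b$. Integrating by parts in $\vartheta_b$ shows that $\mathcal T_{c,1}p_b$ equals $-2^{-\alpha q}$ times the conditional mean of the logarithmic derivative of the density of $\vartheta_b$. Therefore
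$$\|\mathcal T_{c,1}p_b\|\le C2^{-\alpha q}. \tag{23}$$

*Step 4: The second moment.* Restrict the configurations to finitely many cells. Adding $Z$ applies the operator $\prod_{\zeta\in Z}(1+\mathcal D_\zeta)$. Expanding the product and averaging over $Z$ given $\mathbf U$, we find the density in (b) to be
$$\sum_{\mathbf m}\Big(\bigotimes_{c:\,m_c\ge1}\mathcal T_{c,m_c}\Big)\rho_{\mathbf m}, \tag{24}$$
where $\rho_{\mathbf m}$ has $m_c$ arguments in the cell $c$. The expansion converges in total variation by (a).

Fix $\mathbf m$, and choose a piece in every sector with $m_c=1$. Expand $\rho_{\mathbf m}$ in the monomials $\prod_cx_c^{j_c}\bar x_c^{l_c}$ of these pieces. The coefficients are functions of $\mathbf U$ and of the remaining points. By (21), Cauchy's formula and Minkowski's inequality, their $L^2$ norms are at most
$$C^{\sum m_c}\prod_c2^{-\epsilon q_c(j_c+l_c)},$$
where $q_c$ is the level of $c$.

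Use (23) for the monomials with $j,l\le d$, and (22) for all others. After summation over pieces and monomials, a sector of level $q$ with $m_c=1$ contributes the factor
$$C2^{4\epsilon q}\big(2^{-\alpha q}+2^{-\epsilon qd}\big)\le C2^{(4\epsilon-\alpha)q}.$$
By (22), every other occupied cell contributes $C^{m_c}2^{-\alpha qm_c/2}(m_c!)^{-1/2}$. The norm of the term $\mathbf m$ in (24) is at most the product of these factors.

Let $\tau_c$ be the sum of the factors of the cell $c$ over $m_c\ge1$. Then $\tau_c\le C2^{(4\epsilon-\alpha)q}$ for a sector, and $\tau_c\le C2^{-\alpha q/2}$ for an interval.

Terms of (24) with different sets of occupied cells are orthogonal, because the cells are independent and the $\mathcal T_{c,m}$ have centered values. The second moment of (24) is therefore at most
$$\prod_c(1+\tau_c^2)\le\exp\Big\{C\sum_q\big(2^{(1+8\epsilon-2\alpha)q}+2^{-\alpha q}\big)\Big\}.$$
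This is finite, since $1+8\epsilon-2\alpha=-2\epsilon$. As the family of cells increases, the densities form a martingale bounded in $L^2$. Its limit is the density required in (b). ■
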